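\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\fg{{\mathfrak{g}}}
\def\fa{{\mathfrak{a}}}
\def\fp{{\mathfrak{p}}}
\def\fk{{\mathfrak{k}}}
\def\fsl{{\mathfrak{sl}}}
\def\fsp{{\mathfrak{sp}}}
\def\fso{{\mathfrak{so}}}
\def\one{{\mathbf{1}}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On the Inverse Relative Gain Array and a\\ Reverse Kostant Convexity Theorem for\\ Split Lie Algebras of Rank at Most Five}
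\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-24pt}
\begin{abstract}
The inverse relative gain array of every real $n\times n$ positive-definite matrix $G$ is known to be doubly-stochastic precisely when $n\le 6$. Equivalently, the diagonal of $GxG^{-1}$ then majorizes the spectrum of any real diagonal matrix $x$, which reverses Schur's inequality. In this paper we ask whether Kostant's extension of Schur's inequality to real simple Lie algebras can be reversed in the same way. We prove that it can in every split simple Lie algebra of rank at most five, including $G_2$ and $F_4$. We also prove that it cannot in any real simple Lie algebra of real rank at least six, with the two possible exceptions of $\fso(6,6)$ and split $E_6$, which we leave undecided. The exact ranges of validity are found for three matrix families: $r\le5$ for $\fsp(2r,\R)$, $p\le 5$ for $\fso(p,q)$ with $p<q$, and $n\le5$ for $\fsl(n,\C)$. All proofs can be checked by hand.\\
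~\\
{\bf Keywords}: Dimension Pinning, Kostant Convexity, Majorization, Positive-Definite Matrices, Relative Gain Array, Weyl Groups.
\end{abstract}

\section{Introduction}

When a matrix inequality holds up to order six and then fails, it is natural to wonder what the number six is measuring. The order of a matrix is only one of several notions of size. If the matrices are required to preserve a symplectic form, an indefinite metric, or some other structure, then these notions separate, and it becomes possible to test which of them governs the inequality.

The inequality we have in mind concerns the inverse relative gain array (IRGA) introduced by Uhlmann and Wang\,\cite{uw19}. Conjugating a real diagonal matrix by an {\em orthogonal} matrix gives a diagonal that is majorized by the spectrum. Nonnegativity of the IRGA says that conjugating by a {\em positive-definite} matrix has the opposite effect. Kostant showed that the first statement has a counterpart in every real semisimple Lie algebra. We ask where the second one does.

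We find that the main quantity is the rank, which for real $6\times6$ matrices is five. The reversed inequality holds in all split simple Lie algebras of rank at most five. Among them are algebras of $10\times10$, $11\times11$ and $26\times26$ matrices, well outside the scope of the known result. It fails from real rank six onward, apart from two algebras of rank six that we have not been able to decide. Without the split assumption it can fail sooner: for complex positive-definite matrices the last good order is five. The precise statement is Theorem \ref{main}. We first review earlier work and define the Lie-theoretic IRGA, then develop a method for certifying majorization, and then treat the counterexamples and the positive cases.

\section{Background}

The relative gain array (RGA) of a nonsingular matrix $G$ is the Hadamard product $G\circ G^{-T}$. It originated in process control\,\cite{bristol}, and it maps the entries of a diagonal matrix $x$ to the diagonal of $GxG^{-1}$\,\cite{js}. Uhlmann and Wang\,\cite{uw19} conjectured that its inverse is nonnegative for positive-definite $G$ of order $n\le6$. They proved this for real $G$ of order $n\le4$ by a sum-of-squares certificate and gave a counterexample for $n=7$. Uhlmann\,\cite{u23a,u23b} drew the consequence for majorization, and in \cite{u23b} raised the possibility of complex positive-definite $G$. The real conjecture was settled by Uhlmann and Wang in \cite{uw26}, which is the closest work to ours.

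One of the two proofs in \cite{uw26} rests on the fact that
\begin{equation}\label{obstruction}
\tr(M^{-1}M^T)\le n-4
\end{equation}
for an invertible real $n\times n$ matrix $M$ whose symmetric part is positive-semidefinite and singular. There it is compared with an exact value of the same trace, and the comparison is combined with continuation and bordering. Our Lemma \ref{trace} is an adaptation of this idea. We apply it in an arbitrary representation and after a spectral shift, which makes continuation and bordering unnecessary. For $F_4$ a single trace is not enough for our argument, and we combine three of them by counting eigenvalues.

Our other ingredient is a reduction to the end nodes of the Dynkin diagram. It comes from the work of Zobin and Zobina\,\cite{zz} (see also \cite{mosz}), and we include a short proof. The setting is that of Kostant\,\cite{kostant}. Standard facts about real Lie algebras and root systems are taken from \cite{knapp,bourbaki}. We are not aware of an earlier study of the IRGA in this setting.

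\section{The RGA and its Inverse in a Lie Algebra}

Throughout, $\fg$ is a noncompact real simple Lie algebra, realized by real matrices so as to be closed under transposition. Let $\fk$ and $\fp$ be its skew-symmetric and symmetric parts, and let $\fa\subseteq\fp$ be a maximal commuting subspace. The {\em rank} of $\fg$ will always mean its real rank $\dim\fa$, and $\fg$ is {\em split} if $\fa$ is its own centralizer. We take $\ip{Y}{Z}$ to be a fixed positive multiple of $\tr(YZ^T)$ and use it to identify $\fa$ with its dual. Roots, weights, the Dynkin diagram and the Weyl group $W$ are all taken with respect to $\fa$.

Let $\pi:\fg\to\fa$ be the orthogonal projection. For $x,y\in\fa$ write
\[
y\prec x \quad\Longleftrightarrow\quad y\in\conv(Wx).
\]
Kostant's linear convexity theorem\,\cite{kostant} includes the statement that $\pi(kxk^{-1})\prec x$ for all $k\in\exp\fk$. We replace $\exp\fk$ with the set $\exp\fp$ of positive-definite elements.

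\begin{definition}
For $G\in\exp\fp$, the RGA of $G$ is the operator on $\fa$ given by $Tx=\pi(GxG^{-1})$, and its IRGA is $R=T^{-1}$. We say that $\fg$ has {\em reverse convexity} if
\begin{equation}
x\prec\pi(GxG^{-1})\qquad\text{for all } x\in\fa,\ G\in\exp\fp,
\end{equation}
that is, if $Ry\prec y$ for all $y\in\fa$ and $G\in\exp\fp$.
\end{definition}

This property depends only on the isomorphism class of $\fg$. To see that $R$ exists, write $G=g^Tg$ with $g$ in the connected group of $\fg$. Cyclicity of the trace gives
\begin{equation}\label{gram}
\ip{Tx}{y}=\ip{gxg^{-1}}{gyg^{-1}}.
\end{equation}
If $gxg^{-1}=S+K$ with $S\in\fp$ and $K\in\fk$, then $\ip{Tx}{x}=|S|^2+|K|^2$ while $|x|^2=|S|^2-|K|^2$. Hence $R$ exists and is self-adjoint with eigenvalues in $(0,1]$. This proves reverse convexity in rank one. It also gives $\|2R-I\|\le1$, so that
\begin{equation}\label{crude}
\ip{u}{u-Ru}\ge0,\qquad 2\ip{Ru}{v}\le\ip{u}{v}+|u||v|\qquad(u,v\in\fa).
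\end{equation}

Three examples show what is being asked.
\begin{enumerate}[(a)]
\item For $\fsl(n,\R)$, the relation $\prec$ is ordinary majorization and $T$ is the restriction of $G\circ G^{-T}$ to vectors with zero sum. Reverse convexity says that the usual IRGA is doubly-stochastic.
\item For $\fsl(n,\C)$, regarded as a real algebra, $G$ is Hermitian positive-definite. Reverse convexity says that $(\re(G\circ G^{-T}))^{-1}$ is doubly-stochastic.
\item For $\fsp(2r,\R)$, with $\fa=\{\diag(x,-x)\}$, a positive-definite symplectic matrix and its RGA have the form
\[
G=\begin{bmatrix}A&B\\B^T&C\end{bmatrix},\qquad T=A\circ C+B\circ B^T.
\]
Here $W$ consists of the signed permutations. By Lemma \ref{ends} below, reverse convexity says that each row of $T^{-1}$ has absolute sum at most one.
\end{enumerate}

\section{Certifying majorization}

We first reduce the problem to a few families of scalar inequalities. Let $\alpha_i$ and $\omega_i$ denote the simple roots and the fundamental weights.

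\begin{lemma}[cf.\ \cite{zz,mosz}]\label{ends}
Let $\fg$ have rank at least two. Suppose that
\begin{equation}\label{pair}
\ip{Rw\omega_i}{w'\omega_j}\le\ip{\omega_i}{\omega_j}\qquad\text{for all }w,w'\in W
\end{equation}
whenever $i$ and $j$ are distinct end nodes of the Dynkin diagram. Then $Ry\prec y$ for all $y\in\fa$.
\end{lemma}

\begin{proof}
Condition (\ref{pair}) is symmetric in $i$ and $j$. We prove it for all pairs by downward induction on their distance. If $i,j$ are not distinct end nodes, we may assume that $i$ has a neighbor $k$ that is farther from $j$ than $i$ is. Delete $i$ from the diagram, let $J$ be the component containing $k$, and let $\bar\omega$ be the average of $\omega_k$ over the subgroup $W_J$ generated by the reflections in $J$.

The vector $\bar\omega$ is fixed by $W_J$ and differs from $\omega_k$ by a combination of the $\alpha_l$ with $l\in J$. It is therefore orthogonal to all simple roots other than $\alpha_i$, and so it is a multiple of $\omega_i$. Since $W_J$ fixes $\omega_j$, we have $\ip{\bar\omega}{\omega_j}=\ip{\omega_k}{\omega_j}$. Fundamental weights of an irreducible system have positive inner products, so the multiple is positive. Averaging (\ref{pair}) for $(k,j)$ over a coset $wW_J$ now gives (\ref{pair}) for $(i,j)$.

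By bilinearity, $\ip{Rwy}{w'v}\le\ip{y}{v}$ for all dominant $y,v$. The right side is the maximum of $\ip{\cdot}{w'v}$ on $\conv(Wy)$, so $Rwy\prec wy$.
\end{proof}

Now fix $G$ and $u\in\fa$, and put
\begin{equation}\label{setup}
x=Ru,\qquad z=u-x,\qquad X=G^{1/2}xG^{-1/2}=S+K,
\end{equation}
with $S\in\fp$ and $K\in\fk$. Let $\rho$ be a finite-dimensional representation of $\fg$ on a real or complex space, with an inner product for which $\rho(Y^T)=\rho(Y)^*$. Such an inner product always exists. Sums over the weights $\mu$ of $\rho$ are taken with multiplicity. Define
\begin{equation}
c_0=\max_\mu\mu(u),\qquad c_*=\lambda_{\max}(\rho(S)),\qquad
\Delta(c)=\sum_\mu\frac{\mu(z)}{c-\mu(x)}.
\end{equation}
The numbers $\mu(x)$ are the eigenvalues of $\rho(X)$, so none exceeds $c_*$. For $c>c_*$, let $P=cI-\rho(S)$ and write the eigenvalues of the Hermitian matrix
\begin{equation}\label{angles}
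H=iP^{-1/2}\rho(K)P^{-1/2}
\end{equation}
as $\tan\phi_j$, with $|\phi_j|<\pi/2$. If $\rho$ is real, the nonzero angles occur in pairs $\pm\phi$.

\begin{lemma}\label{trace}
For $c>c_*$ we have
\begin{equation}\label{identity}
\Delta(c)=2\sum_j\sin^2\phi_j .
\end{equation}
Suppose in addition that $c_*>c_0$. Then $\mu(x)<c_*$ for every weight, and $\max_j|\phi_j|\to\pi/2$ as $c\downarrow c_*$. Moreover, $\Delta(c_*)\ge4$ if $\rho$ is real, and $\Delta(c_*)\ge3$ if $\rho$ is complex of dimension at most five.
\end{lemma}

\begin{proof}
Let $D=cI-\rho(X)=P^{1/2}(I+iH)P^{1/2}$. The eigenvalues of $D(D^*)^{-1}$ are $e^{2i\phi_j}$. On the other hand, this matrix is similar to
\[
\bigl(cI-\rho(GxG^{-1})\bigr)\bigl(cI-\rho(x)\bigr)^{-1}.
\]
The element $GxG^{-1}$ is the sum of $Tx=u$, some root vectors, and an element of $\fk$ commuting with $\fa$. The root vectors shift weight spaces and contribute nothing to the trace. The element of $\fk$ contributes nothing to its real part. Thus
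\[
\sum_j\cos2\phi_j=\sum_\mu\frac{c-\mu(u)}{c-\mu(x)},
\]
and subtracting from $\dim\rho$ gives (\ref{identity}).

Let $c_*>c_0$. Any weight with $\mu(x)=c_*$ would have $\mu(z)<0$ and would force $\Delta(c)\to-\infty$ as $c\downarrow c_*$, contrary to (\ref{identity}). So there is no such weight, $\Delta$ is continuous at $c_*$, and
\[
\prod_j\cos\phi_j=\frac{\det P}{|\det D|}\longrightarrow0 .
\]
Hence $\max_j|\phi_j|\to\pi/2$. For real $\rho$ the pairing of angles gives $\Delta(c_*)\ge4$, which is (\ref{obstruction}) in the present notation.

For complex $\rho$, positivity of $\det D$ shows that $\sum_j\phi_j$ is a multiple of $2\pi$. This sum is continuous in $c$ and tends to zero as $c\to\infty$, so it vanishes. Take a subsequential limit of the angles as $c\downarrow c_*$. One of them is $\pm\pi/2$, and the others, padded with zeros to a list of four, have sum $\mp\pi/2$. If one of the four has modulus at least $\pi/4$, its squared sine is at least $1/2$. Otherwise convexity of $\sin^2$ on $[-\pi/4,\pi/4]$ shows that their squared sines total at least $4\sin^2(\pi/8)>1/2$. Either way $\Delta(c_*)\ge3$.
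\end{proof}

This yields a certificate that involves nothing more than a list of weights.

\begin{proposition}\label{criterion}
Let $u$ be $W$-conjugate to a positive multiple of a fundamental weight. Suppose that exactly $m$ weights of $\rho$, counted with multiplicity, satisfy $\mu(u)=c_0$, and that all the others satisfy
\begin{equation}\label{lower}
\mu(u)\le0,\qquad \mu(u)+|\mu||u|\le2c_0 .
\end{equation}
Suppose also that either $\rho$ is real and $m\le5$, or $\rho$ is complex of dimension at most five and $m\le4$. Then $\mu(Ru)\le c_0$ for every weight $\mu$ and every $G\in\exp\fp$.
\end{proposition}

\begin{proof}
Assume that $\mu_1(x)>c_0$, so that $c_*>c_0$. By (\ref{crude}) and (\ref{lower}), $\mu_1(u)=c_0$. Each of the $m$ weights with $\mu(u)=c_0$ contributes
\[
\frac{c_0-\mu(x)}{c_*-\mu(x)}<1
\]
to $\Delta(c_*)$, and the contribution of $\mu_1$ is negative. Their total is less than $m-1$.

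Now consider the $m_b$ weights with $\mu(u)=b$, for some other value $b\le0$. Their sum is fixed by the stabilizer of $u$ in $W$, whose fixed space is $\R u$. It therefore equals $m_b\,b\,u/|u|^2$. Since $t/(\ell+t)\le t/\ell$ whenever $\ell$ and $\ell+t$ are positive, these weights contribute
\[
\sum_{\mu(u)=b}\frac{\mu(z)}{c_*-b+\mu(z)}\le\frac{m_b\,b\,\ip{u}{z}}{(c_*-b)|u|^2}\le0,
\]
where the last step uses (\ref{crude}). Thus $\Delta(c_*)<m-1$, contradicting Lemma \ref{trace}.
\end{proof}

\section{Bounding the Rank from Above}\label{counter}

The $7\times7$ example in \cite{uw19} (see also \cite[Example 3.9]{uw26}) shows that reverse convexity fails for split $A_6$. We give three more counterexamples and then show how failure spreads to larger algebras.

For split $C_6$ and $B_6$, identify $\fa$ with $\R^6$ using $\ip{Y}{Z}=\frac12\tr(YZ^T)$. Put
\[
u=e_1,\qquad v=\one,\qquad e=(\one-e_1)/\sqrt5,\qquad L=I-\eps e_1e^T,
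\]
and for $y\in\R^6$ let $Y=L\diag(y)L^{-1}$. Thus $Y=e_1(e_1+\eps e)^T$ when $y=u$, and $Y=I$ when $y=v$. In $\fsp(12,\R)$ take
\[
g=\begin{bmatrix}I&-B\\0&I\end{bmatrix}\begin{bmatrix}L&0\\0&L^{-T}\end{bmatrix},
\qquad B=2\eps ee^T-\eps^2(e_1e^T+ee_1^T)+\eps^3e_1e_1^T .
\]
In $\fso(6,7)$, realized with the quadratic form $2\xi^T\eta+\zeta^2$ on triples $(\xi,\zeta,\eta)\in\R^6\oplus\R\oplus\R^6$, take
\[
g=\exp\!\left(\begin{bmatrix}0&-w&0\\0&0&w^T\\0&0&0\end{bmatrix}\right)\diag(L,1,L^{-T}),
\qquad w=2\eps e-\eps^2e_1 .
\]
The conjugates $gyg^{-1}$ are, respectively,
\[
\begin{bmatrix}Y&YB+BY^T\\0&-Y^T\end{bmatrix},\qquad
\begin{bmatrix}Y&Yw&\frac12(ww^TY^T-Yww^T)\\0&0&-(Yw)^T\\0&0&-Y^T\end{bmatrix}.
\]
When $y=u$ we have $YB=\eps^2e_1e^T$ and $Yw=\eps^2e_1$. With $G=g^Tg$ and $\Lambda=T-I$, Eq.\,(\ref{gram}) gives the following values:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
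&$\ip{\Lambda u}{u}$&$\ip{\Lambda u}{v}$&$\ip{\Lambda v}{v}$\\
\hline
$C_6$&$\eps^2+\eps^4$&$-2\eps^4$&$8\eps^2+4\eps^4+2\eps^6$\\
\hline
$B_6$&$\eps^2+\eps^4+\eps^6$&$-\eps^4$&$4\eps^2+\eps^4$\\
\hline
\end{tabular}
\end{center}
Both constructions commute with permutations of the last five coordinates, so $T$ preserves the plane spanned by $u$ and $v$. For the restrictions to that plane, $I-R=(\Lambda+(\det\Lambda)I)/\det T$. Since $\ip{u}{v}=1$ and the Gram determinant of $u,v$ is $5$,
\[
(1-\ip{Ru}{v})\det T=\ip{\Lambda u}{v}+\frac{\ip{\Lambda u}{u}\ip{\Lambda v}{v}-\ip{\Lambda u}{v}^2}{5}.
\]
The right side is $-\frac25\eps^4+O(\eps^6)$ for $C_6$ and $-\frac15\eps^4+O(\eps^6)$ for $B_6$. For small $\eps>0$ the entries of $Re_1$ therefore sum to more than one, and $Re_1\not\prec e_1$.

For $\fsl(6,\C)$, put $\gamma=1-\frac52i$ and
\[
U=\begin{bmatrix}
1&1&1&1&1&\gamma\\
0&1&i&i&i&1\\
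0&0&1&0&i&1\\
0&0&0&1&i&1\\
0&0&0&0&1&1\\
0&0&0&0&0&1
\end{bmatrix},
\]
so that
\[
U^{-1}=\begin{bmatrix}
1&-1&i-1&i-1&1+3i&\gamma\\
0&1&-i&-i&-2-i&1+3i\\
0&0&1&0&-i&i-1\\
0&0&0&1&-i&i-1\\
0&0&0&0&1&-1\\
0&0&0&0&0&1
\end{bmatrix}.
\]
The real matrix
\[
M=\re\bigl(U\circ\overline{U^{-1}}\bigr)=\left[\begin{array}{rrrrrr}
1&-1&-1&-1&1&29/4\\
0&1&-1&-1&-1&1\\
0&0&1&0&-1&-1\\
0&0&0&1&-1&-1\\
0&0&0&0&1&-1\\
0&0&0&0&0&1
\end{array}\right]
\]
satisfies $M^{-1}e_6=(-\frac14,4,2,2,1,1)^T$. Let $U_\eps=(\eps^{k-j}U_{jk})$ and $G=U_\eps^*U_\eps$. For $j\le k$,
\[
G_{jk}=\eps^{k-j}\bigl(U_{jk}+O(\eps^2)\bigr),\qquad
(G^{-1})_{jk}=\eps^{k-j}\bigl((U^{-1})_{jk}+O(\eps^2)\bigr).
\]
The symmetric matrix $T=\re(G\circ G^{-T})$ consequently satisfies $\eps^{2(j-k)}T_{jk}\to M_{jk}$ for all $j,k$ as $\eps\downarrow0$. This rescaling is a diagonal similarity, so $\eps^{-10}(T^{-1})_{16}\to-\frac14$ and reverse convexity fails. The matrices $G\oplus I$ show that it fails for $\fsl(n,\C)$ whenever $n\ge6$.

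\begin{proposition}\label{failure}
If $\fg$ has rank at least six and is neither $\fso(6,6)$ nor split $E_6$, then $\fg$ does not have reverse convexity.
\end{proposition}

\begin{proof}
Given a connected subdiagram $J$, choose a nonzero root vector for each simple root in $J$. After scaling, these vectors and their transposes satisfy the Serre relations, so they generate a split simple algebra $\fg'$ with diagram $J$. If $\fg$ is complex, we may instead take $\fg'$ to be the complex subalgebra they generate. In both cases $\fa'$ is the span of the roots in $J$, with Weyl group $W_J$. For $G\in\exp(\fp\cap\fg')$ we have $R=R'\oplus I$ on $\fa'\oplus(\fa')^\perp$.

Let $\omega=\sum_{j\notin J}\omega_j$, which lies in $(\fa')^\perp$ and has stabilizer $W_J$. For $y\in\fa'$ and large $t$, the face of $\conv(W(y+t\omega))$ on which $\ip{\cdot}{\omega}$ is largest is $\conv(W_Jy)+t\omega$. The point $R(y+t\omega)=R'y+t\omega$ attains that largest value. Hence reverse convexity for $\fg$ implies reverse convexity for $\fg'$.

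Every connected Dynkin diagram with at least six nodes, other than $D_6$ and $E_6$, contains $A_6$, $B_6$ or $C_6$. By the classification of real simple Lie algebras\,\cite{knapp}, the diagrams $D_6$ and $E_6$ occur only for the split and the complex algebras of those types. In the complex ones a subdiagram $A_5$ gives $\fg'=\fsl(6,\C)$.
\end{proof}

\section{The classical and $G_2$ cases}\label{classical}

We now apply Proposition \ref{criterion} to each pair of end nodes, taking $u$ along one fundamental weight and a representation $\rho$ with highest weight along the other. The hypotheses are unchanged when $u$ is moved by $W$, so the conclusion is (\ref{pair}) for that pair. All representations below are real except in the case of $\fsl(n,\C)$.

For $\fsl(n,\R)$ and $\fsl(n,\C)$, take $u=e_1-\one/n$ and the dual of the defining representation. There are $m=n-1$ weights with $\mu(u)=c_0=1/n$. The remaining weight is $-u$, which satisfies (\ref{lower}). This recovers the nonnegativity theorem of \cite{uw26} for real $n\le6$, and it proves reverse convexity for complex $n\le5$.

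For $\fsp(2r,\R)$, for $\fso(r,q)$ with $q>r$, and for $\fso(r,r)$ with $r\ge4$, take $u=(1,\ldots,1,\pm1)$ and the defining representation. Its weights are the $\pm e_j$, each with multiplicity one, and possibly zero. Thus $c_0=1$ and $m=r$. Condition (\ref{lower}) reduces to $\sqrt r-1\le2$, so the proposition applies when $r\le5$.

This covers all pairs of end nodes except the two spin nodes of $\fso(r,r)$, $r=4,5$. For these take $u=(1,\ldots,1,-1)$ and the half-spin representation whose weights are the vectors $\frac12(\pm1,\ldots,\pm1)$ with an even number of minus signs. If $\mu$ and $u$ differ in sign in $d$ places, then $d$ is odd and $\mu(u)=r/2-d$. Hence $c_0=r/2-1$ and $m=r$. The other weights satisfy $\mu(u)\le r/2-3<0$ and $\mu(u)+|\mu||u|\le r-3<2c_0$.

For split $G_2$, take $u$ to be a long root and use the $7$-dimensional representation, whose weights are zero and the six short roots. With short roots of length one we have $|u|=\sqrt3$, $c_0=3/2$ and $m=2$. The other weights have $\mu(u)\in\{0,-3/2\}$, so (\ref{lower}) holds.

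By Lemma \ref{ends}, all of these algebras have reverse convexity in the stated ranges.

\section{The $F_4$ case}\label{f4}

Let $\fg$ be split $F_4$. Its long roots are $\pm e_j\pm e_k$, and its short roots are $\pm e_j$ and $\frac12(\pm e_1\pm e_2\pm e_3\pm e_4)$. Every long root is a sum of two short ones. The fundamental weights at the end nodes are a long root and a short root, so by Lemma \ref{ends} we must prove
\begin{equation}\label{goal}
\mu(Ru)\le1\qquad\text{for all long roots $u$ and short roots $\mu$.}
\end{equation}
Use the notation (\ref{setup}), and let $\rho$ be the real $26$-dimensional representation. Its nonzero weights are the short roots, each with multiplicity one. Here $c_0=1$ and $m=6$, which is one too many for Proposition \ref{criterion}.

Suppose that (\ref{goal}) fails for $u$ and some $\mu_1$. Then $c_*>1$, and (\ref{crude}) shows that $\mu_1(u)=1$. Define
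\[
\Delta_{\rm s}(\ell)=\sum_{\mu\ \rm short}\frac{\mu(z)}{\ell-\mu(x)},\qquad
\Delta_{\rm l}(\ell)=\sum_{\alpha\ \rm long}\frac{\alpha(z)}{\ell-\alpha(x)},
\]
\[
\Phi(c)=\Delta_{\rm s}(c)+\Delta_{\rm s}(2c)-\Delta_{\rm l}(2c).
\]
By Lemma \ref{trace}, all denominators in $\Phi(c_*)$ are positive and $\Delta_{\rm s}(c_*)\ge4$. We will show both that $\Phi(c_*)\ge4$ and that $\Phi(c_*)<4$. The first inequality rests on a counting property of the root system.

\begin{lemma}\label{count}
For $h\in\fa$, let $n_{\rm s}(\ell)$ and $n_{\rm l}(\ell)$ be the numbers of short and long roots whose value at $h$ exceeds $\ell$. For $c>0$, the integer $n_{\rm s}(c)+n_{\rm s}(2c)-n_{\rm l}(2c)$ is zero if $n_{\rm s}(c)=0$ and is at least one otherwise.
\end{lemma}

\begin{proof}
If $n_{\rm s}(c)=0$, all three counts vanish. Otherwise take $h$ dominant, i.e., $h_2\ge h_3\ge h_4\ge0$ and $h_1\ge h_2+h_3+h_4$. The largest value of a short root is then $h_1>c$. Write $[{\pm}{\pm}{\pm}]$ for $\frac12(e_1\pm e_2\pm e_3\pm e_4)$. To eight of the positive long roots $\alpha$, assign distinct short roots $\mu$ for which $2\mu-\alpha$ is a positive root:
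\[
\begin{array}{lll}
e_1+e_2\mapsto[{+}{+}{+}],& e_1+e_3\mapsto[{+}{+}{-}],& e_1+e_4\mapsto[{+}{-}{+}],\\
e_1-e_4\mapsto[{+}{-}{-}],& e_1-e_2\mapsto[{-}{+}{+}],& e_3-e_4\mapsto[{-}{+}{-}],\\
e_2+e_3\mapsto e_2,& e_3+e_4\mapsto e_3.&
\end{array}
\]
To the other four, assign distinct short roots for which $\mu-\alpha$ is a positive root:
\[
\begin{array}{ll}
e_1-e_3\mapsto e_1,& e_2-e_4\mapsto e_2,\\
e_2+e_4\mapsto[{+}{+}{+}],& e_2-e_3\mapsto[{+}{-}{+}].
\end{array}
\]
If $\alpha(h)>2c$, then $\mu(h)>c$ in the first list and $\mu(h)>2c$ in the second. The root $e_1$ is counted by $n_{\rm s}(c)$ but is not used in the first list.
\end{proof}

For $t\ge0$ the element $S+itK$ lies in $i(\fk+i\fp)$. Since $\fg$ is split, $i\fa$ is a Cartan subalgebra of the compact algebra $\fk+i\fp$. Hence $S+itK$ is conjugate under the compact group to an element $h(t)\in\fa$, and its eigenvalues in any representation are the values of the weights at $h(t)$. In the notation (\ref{angles}),
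\[
cI-\rho(S)-it\rho(K)=P^{1/2}(I-tH)P^{1/2},
\]
so the number of weights with $\mu(h(t))>c$ equals the number of $j$ with $t\tan\phi_j>1$. The measure $d\nu=8t(1+t^2)^{-2}dt$ gives the interval $(\cot\phi,\infty)$ mass $4\sin^2\phi$ for $0<\phi<\pi/2$. For a real representation, (\ref{identity}) therefore becomes
\begin{equation}\label{integral}
\Delta(c)=\int_0^\infty\#\{\mu:\mu(h(t))>c\}\,d\nu(t).
\end{equation}

For $c>c_*$, apply (\ref{integral}) to $\rho$ at the levels $c$ and $2c$, and to the adjoint representation at the level $2c$. The latter is allowed because every root has value at most $2c_*$ at $h(0)$, and its left side is $\Delta_{\rm s}(2c)+\Delta_{\rm l}(2c)$. It follows that $\Phi(c)$ is the integral of the integer in Lemma \ref{count}, evaluated at $h(t)$. With $\phi_j$ the angles of $\rho$ at level $c$,
\[
\Phi(c)\ge\nu\{t:\mu(h(t))>c\text{ for some short }\mu\}=4\max_j\sin^2\phi_j .
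\]
Letting $c\downarrow c_*$ and using Lemma \ref{trace} gives
\begin{equation}\label{philower}
\Phi(c_*)\ge4 .
\end{equation}

For the opposite estimate, write $c=c_*$ from now on. There are vectors $f_1,f_2,f_3$ orthogonal to $u$ in terms of which the roots are as listed in Table \ref{roots}. For $u=e_1+e_2$ one can take $\frac12(e_1-e_2)$ and $\frac12(e_3\pm e_4)$, and $W$ is transitive on long roots. Set
\[
s=\tfrac12\ip{u}{z}\ge0,\qquad p=1-s,\qquad z_j=\ip{f_j}{z},\qquad Q=z_1^2+z_2^2+z_3^2 .
\]
A root $\beta$ with $\beta(u)=k$ has $\beta(z)=ks+\eta$ and $\beta(x)=kp-\eta$, where $\eta=\ip{\beta-ku/2}{z}$.

\begin{table}[htbp]
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
length&$k$&$\beta-ku/2$&number $N$&$\sum\eta^2$\\
\hline
short&$\pm1$&$\pm f_j$&6&$2Q$\\
short&$0$&$\pm f_j\pm f_l\ (j<l)$&12&$8Q$\\
\hline
long&$\pm2$&$0$&1&$0$\\
long&$\pm1$&$\pm f_1\pm f_2\pm f_3$&8&$8Q$\\
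long&$0$&$\pm2f_j$&6&$8Q$\\
\hline
\end{tabular}
\end{center}
\caption{The roots of $F_4$. Counts and sums are for each value of $k$ separately.}\label{roots}
\end{table}

Within each group the values of $\eta$ are symmetric about zero. Averaging over $\pm\eta$ shows that the group contributes
\begin{equation}\label{group}
\frac{Nks}{b}-\frac{\ell-k}{b}\sum\frac{\eta^2}{b^2-\eta^2},\qquad b=\ell-kp>|\eta|,
\end{equation}
to the sum at level $\ell$. Introduce the abbreviations
\[
\theta=\frac{s}{c-p}\in[0,1),\qquad \sigma=\frac{s}{c+p},\qquad q=\frac{Q}{c^2}.
\]

Consider $\Delta_{\rm s}(c)$ first. The two roots $u/2\pm f_j$ contribute
\[
2\theta-2(1-\theta)\frac{z_j^2}{(c-p)^2-z_j^2}.
\]
This is at most $2\theta$, and it is less than $2\theta/(1+\theta)<1$ if $|z_j|>s$. Since $\mu_1(z)<0$, we may assume that $|z_1|>s$. Adding the groups with $k=0$ and $k=-1$ gives
\begin{equation}\label{first}
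4\le\Delta_{\rm s}(c)<4\theta+\frac{2\theta}{1+\theta}-8q-6\sigma .
\end{equation}
Consequently $\theta>3/4$ and $8q+6\sigma<1$. Also $|z_2|,|z_3|\le s$, since otherwise the three pairs would contribute less than $1+1+2$. As $|z_1|<c-p<4s/3$, we obtain $Q\le4s^2$, and then $q\le16\sigma^2$ because $c+p\le2c$. If $\sigma\le1/16$ this gives $q\le\sigma$, while if $\sigma>1/16$ we have $q<(1-6\sigma)/8<5/64$. Finally, $6s<c+p=(c-p)+2p<\frac43s+2-2s$ gives $s<3/10$. In all cases,
\begin{equation}\label{small}
q\le\tfrac54\sigma,\qquad q<\tfrac1{12},\qquad \tfrac13<p\le1 .
\end{equation}

At the level $2c$, put $b_1=2c-p$ and $b_2=2c+p$, so that $b_2>b_1\ge c$. Formula (\ref{group}) gives
\begin{equation}\label{second}
\Delta_{\rm s}(2c)\le6s\left(\frac1{b_1}-\frac1{b_2}\right)-2Q\,\frac{2c-1}{b_1^3}-2q .
\end{equation}
A long root has $\eta^2\le3Q$ if $k=\pm1$ and $\eta^2\le4Q$ if $k=0$. By (\ref{small}), $\eta^2\le b^2/4$ in both cases, so $\eta^2/(b^2-\eta^2)\le\frac43\eta^2/b^2$. The roots $u$ and $-u$ contribute $\theta$ and $-\sigma$. Hence
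\begin{equation}\label{third}
\begin{split}
\Delta_{\rm l}(2c)\ge{}&\theta-\sigma+8s\left(\frac1{b_1}-\frac1{b_2}\right)\\
&-\frac{32}{3}Q\left(\frac{2c-1}{b_1^3}+\frac{2c+1}{b_2^3}\right)-\frac83q .
\end{split}
\end{equation}
We have $(2c-1)/b_1^3\le1/c^2$ because $b_1\ge2c-1\ge c$. We also have $(2c+1)/b_2^3\le1/(4c^2)$ because $b_2^3\ge8c^3+12c^2p$. Subtracting (\ref{third}) from (\ref{second}) thus yields
\[
\Delta_{\rm s}(2c)-\Delta_{\rm l}(2c)\le-\theta+\sigma+\left(\tfrac{26}3+\tfrac83+\tfrac83-2\right)q=-\theta+\sigma+12q .
\]
Together with (\ref{first}) and (\ref{small}), this gives
\[
\Phi(c_*)<3\theta+\frac{2\theta}{1+\theta}+4q-5\sigma<4,
\]
which contradicts (\ref{philower}). This proves (\ref{goal}).

Combining this with Sections \ref{counter} and \ref{classical} and the rank-one case, we arrive at our main result.

\begin{theorem}\label{main}
Let $\fg$ be a noncompact real simple Lie algebra, and consider the statement
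\[
x\in\conv\bigl(W\cdot\pi(GxG^{-1})\bigr)\qquad\text{for all }x\in\fa\text{ and }G\in\exp\fp .
\]
\begin{enumerate}[(i)]
\item It is true if $\fg$ is split and has rank at most five.
\item It is false if $\fg$ has real rank at least six and is neither $\fso(6,6)$ nor split $E_6$.
\item For $\fsp(2r,\R)$ it is true exactly when $r\le5$. For $\fso(p,q)$ with $1\le p<q$ it is true exactly when $p\le5$. For $\fsl(n,\C)$ it is true exactly when $n\le5$.
\end{enumerate}
\end{theorem}

Wherever the statement is true, $f(x)\le f(\pi(GxG^{-1}))$ for every convex $W$-invariant function $f$ on $\fa$. For example, if $G$ is a positive-definite symplectic matrix of order at most ten, then the absolute values of the eigenvalues of $G\diag(x,-x)G^{-1}$ are weakly majorized by the absolute values of its diagonal entries.

\begin{remark}
The classification of split simple algebras is complete except for $\fso(6,6)$ and $E_6$. For these two we have neither a proof nor a counterexample. The number $m$ in Proposition \ref{criterion} is at least six for each of their pairs of end nodes, so that certificate does not apply, yet neither algebra inherits any of our counterexamples. We also make no claim about nonsplit algebras of rank at most five other than those in part (iii).
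\end{remark}

\section{Discussion}

The dimension-pinning strategy of \cite{uw19} seeks a counterexample and a proof that meet at a single threshold. We have applied it with rank in place of matrix order. For the assertion that {\em every} split simple Lie algebra of a given rank has reverse convexity, the two bounds meet, and the assertion is true exactly through rank five. The same threshold appears separately in the real linear and symplectic families and in $\fso(p,q)$ with $p<q$. In the last of these the matrices can be arbitrarily large.

The proof also accounts for the number five. In those families the rank equals the number $m$ of extreme weights. A violation leaves $m-1$ of them to contribute less than one each to a trace that must be at least four. The lower bound of four depends on the pairing of angles for real matrices. That pairing is absent for complex matrices, and there the threshold drops by one. The case of $F_4$ shows that six extreme weights can still be accommodated when the root system forces further relations among the eigenvalues. Whether $D_6$ and $E_6$ force enough such relations remains open.

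\end{document}
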